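\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{defn}{\bf Definition}
\newtheorem{prop}{\bf Proposition}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{example}{\bf Example}[section]
\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{corol}{\bf Corollary}[section]
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\evec}{\mathbf{e}}
\newcommand{\done}{\hfill\rule{2mm}{2mm}\medskip}

\title{A Short Proof of the Path-Based Conditions\\
for Decoupled Network Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear dynamical networks of known topology in which only some
nodes are excited and only some are measured, and ask when the
input-output data determine the unknown transfer functions. Legat and
Hendrickx gave a necessary condition and a sufficient one for the
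decoupled version of this problem, in terms of assignations of the
unknown edges and vertex-disjoint paths. Their theorem concerns a single
frequency, generic values of all transfer functions, and as many unknown
edges as (excitation, measurement) pairs.

We give a short, self-contained proof of this theorem under the same
assumptions. Keeping the unmeasured signals as variables produces a
sparse square system, and any nonzero term of its determinant displays
both an assignation and its paths. The proof needs no signature
computation, no expansion into minors and no theorem on the rank of
transfer matrices. We also deduce that, in this setting, the sufficient
condition guarantees generic global identifiability.
\end{abstract}

\section{INTRODUCTION}

A dynamical network is a directed graph whose nodes carry signals and
whose edges carry causal linear time-invariant transfer functions. The
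subject of this paper is the recovery of these transfer functions when
excitations and measurements are available at some nodes only.

\medskip

Leaving noise aside, the node signals $w$, excitations $r$ and
measurements $y$ obey
\begin{align}\label{eq:model}
 w(t)=G(q)w(t)+Br(t),\qquad y(t)=Cw(t).
\end{align}
The node set is $V=\{1,\dots,n\}$. The entry $G_{ij}$ is the transfer
function on the edge $j\to i$, and is zero if that edge is absent. The
matrix $B$ consists of the columns of the identity indexed by the set
$\cB$ of $n_B$ excited nodes, and $C$ of the rows indexed by the set
$\cC$ of $n_C$ measured nodes. Some edges are known, and the others form
the set $E^\Delta$. With $T(G)=(I-G)^{-1}$, the problem is to recover
the unknown edges from $C\,T(G)\,B$.

\medskip

Under full excitation, generic identifiability is characterized by
vertex-disjoint paths \cite{HGB}, because these paths determine the
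generic ranks of the submatrices of $T(G)$ \cite{vdW,HGB}. For partial
excitation and measurement, \cite{LH20} gives a rank test for local
identifiability, and \cite{Cheng} obtains a necessary condition by
comparing disjoint paths with matchings in the nonzero pattern of
$C\,T(G)\,B$.

\medskip

Legat and Hendrickx \cite{LH21} introduced \emph{decoupled}
identifiability. Their main result, \cite[Theorem~4.1]{LH21}, says that
it requires a suitable assignation of the unknown edges to excitations
and measurements, and that it holds generically when this assignation is
unique. Their proof expands a determinant, splits the signature of each
permutation, regroups the terms into products of minors of $T(G)$, and
applies the rank theorem of \cite{vdW,HGB} to these minors.

\medskip

The same determinant is expanded into signed collections of walks in
\cite{LH23}, which gives a different criterion, and the subject is
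pursued in the thesis \cite{Legat}. We know of no other proof of
\cite[Theorem~4.1]{LH21}, although we have not consulted the full text
of \cite{Legat}. Recently, \cite{Hansson} showed that generic local
identifiability does not imply generic global identifiability.

\medskip

In this paper, we prove both parts of that theorem from the definitions.
The idea is to leave the unmeasured signals in the equations rather than
eliminate them. A nonzero term in the determinant of the resulting system
matches each variable with an equation. The equations matched with the
unknown edges give the assignation, and those matched with the signals
give the next node on each path.

\medskip

The ingredients are classical. Retaining internal variables is standard
in the structural analysis of systems \cite{Murota}. Reading disjoint
paths from a bipartite matching goes back to Ingleton and Piff
\cite{IP}; see \cite{Ardila} for a linear-algebraic account. Evaluating
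$G$ on a family of paths is a device used in \cite{HGB}, and the reversed
network is used in \cite{ChengDAG}. Our contribution is to apply these
ideas to a system in which one matching supplies the assignation, its
cardinalities and its paths together. The proof of the theorem assumes no
result from these works.

\medskip
\noindent\textbf{Assumptions:} We adopt the setting of
\cite[Section~IV]{LH21}. A single frequency is considered, so $G$ is a
complex matrix, with $I-G$ invertible. The known transfer functions are
generic, like the unknown ones. Finally, throughout the paper,
\begin{align}\label{eq:square}
 |E^\Delta|=n_Bn_C .
\end{align}
All proofs are given in the Appendix.

\section{GLOBAL AND LOCAL IDENTIFIABILITY}

We first fix the terminology, following \cite{HGB,LH20,LH21}. A
\emph{network matrix} is obtained by giving a complex value to each edge
of the graph.

\medskip
\begin{defn}
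The network is \emph{(globally) identifiable} at $G$ if no other network
matrix $\tilde G$ with the same known entries satisfies
$C\,T(\tilde G)\,B=C\,T(G)\,B$. It is \emph{locally identifiable} at $G$
if some neighborhood of $G$ contains no such $\tilde G$.
\end{defn}

\medskip
\noindent\textbf{Genericity:} A property holds \emph{generically}, or for
\emph{almost all} edge values, if it fails only on a set of lower
dimension. For a rational function $f$ of the edge values, we write
$f\not\equiv0$ if $f$ is not the zero function. One point where $f\neq0$
is enough to establish this, and then $f\ne0$ generically. A product of
such functions is again $\not\equiv0$, so its factors may be tested at
different points.

\section{DECOUPLED IDENTIFIABILITY}\label{sec:dec}

Let $G$ and $G'$ be network matrices that agree on the known edges and
have independent values on the unknown ones. We write $T=T(G)$ and
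$T'=T(G')$. An unknown edge $\alpha$ goes from its start node $\alpha^-$
to its end node $\alpha^+$. The symbol $\Delta$ denotes an $n\times n$
matrix with an arbitrary entry $\Delta_\alpha$ in position
$(\alpha^+,\alpha^-)$ for each $\alpha\in E^\Delta$, and zeros elsewhere.

\medskip
\begin{defn}\label{def:dec}
Following \cite{LH21}, we call the network \emph{decoupled-identifiable}
at $(G,G')$ if $\Delta=0$ is the only solution of
\begin{align}\label{eq:dec}
 C\,T\,\Delta\,T'B=0 .
\end{align}
\end{defn}
\medskip

The name refers to the \emph{decoupled network}, which consists of an
excited copy of the graph carrying $G'$ and a measured copy carrying $G$.
Each unknown edge $\alpha$ also joins $\alpha^-$ in the first copy to
$\alpha^+$ in the second.

\subsection{Algebraic condition}

Put $X=T\Delta T'B$, with rows indexed by $V$ and columns by $\cB$. Then
\eqref{eq:dec} becomes
\begin{align}\label{eq:lift}
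 (I-G)X=\Delta\,T'B,\qquad CX=0 .
\end{align}
The second equation deletes the rows of $X$ at measured nodes. What
remains is one equation for each $(i,b)\in V\times\cB$:
\begin{align}\label{eq:system}
 \sum_{j\notin\cC}(I-G)_{ij}\,X_{jb}
 -\sum_{\alpha:\ \alpha^+=i}T'_{\alpha^-,b}\,\Delta_\alpha=0 .
\end{align}
The variables are the $X_{jb}$ with $j\notin\cC$ and the $\Delta_\alpha$.
By \eqref{eq:square}, there are $(n-n_C)n_B+n_Bn_C=nn_B$ of them, so the
coefficient matrix $M=M(G,G')$ of \eqref{eq:system} is square.

\medskip
\begin{prop}\label{prop:M}
Decoupled identifiability at $(G,G')$ is equivalent to
$\det M(G,G')\neq0$. It therefore holds generically if and only if
$\det M\not\equiv0$.
\end{prop}

\section{PATH-BASED CONDITIONS\\ FROM A SINGLE MATCHING}\label{sec:paths}

Paths are directed and may consist of a single node. They are
\emph{vertex-disjoint} if no node, endpoints included, lies on two of
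them. The only fact we need relating transfer matrices to paths is
\begin{align}\label{eq:reach}
 T'_{ij}\not\equiv0\iff\text{there is a path from $j$ to $i$.}
\end{align}

\begin{defn}\label{def:adm}
An excitation assignation $\sigma_B:E^\Delta\to\cB$ is \emph{admissible}
if:
\begin{enumerate}
\item[(i)] for each $\alpha$, a path leads from $\sigma_B(\alpha)$ to
$\alpha^-$;
\item[(ii)] each $b\in\cB$ receives exactly $n_C$ edges, and $n_C$
vertex-disjoint paths lead from their end nodes to $\cC$.
\end{enumerate}
\end{defn}
\medskip

A \emph{matching} is a bijection from the variables of \eqref{eq:system}
to its equations, such that each variable has a coefficient
$\not\equiv0$ in its own equation. In other words, matchings are the
nonzero terms in the Leibniz formula for $\det M$. Our first lemma drives
both parts of the theorem.

\medskip
\begin{lemma}\label{lem:match}
For every matching, there is an admissible $\sigma_B$ such that each
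$\Delta_\alpha$ is matched with equation $(\alpha^+,\sigma_B(\alpha))$.
\end{lemma}
\medskip

When only one assignation is admissible, all matchings thus treat the
$\Delta_\alpha$ alike, and the determinant splits into one block per
excitation. This gives the second lemma.

\medskip
\begin{lemma}\label{lem:unique}
If exactly one $\sigma_B$ is admissible, then $\det M\not\equiv0$.
\end{lemma}
\medskip

An \emph{assignation} is a map
$\sigma=(\sigma_B,\sigma_C):E^\Delta\to\cB\times\cC$. As specified in
\cite[Section~V]{LH21}, it need not be bijective. It is \emph{connected}
if, for each $\alpha$, the decoupled network has a path from
$\sigma_B(\alpha)$ to $\sigma_C(\alpha)$ that crosses between the copies
along $\alpha$. Equivalently, the graph has a path from
$\sigma_B(\alpha)$ to $\alpha^-$ and a path from $\alpha^+$ to
$\sigma_C(\alpha)$. The two lemmas, together with reversal of the edges,
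give the theorem of Legat and Hendrickx.

\medskip
\begin{thm}\label{thm:main}
\cite[Theorem~4.1]{LH21} Assume \eqref{eq:square}, and consider the
assignations $\sigma$ for which:
\begin{enumerate}
\item[(a)] every excitation receives $n_C$ unknown edges;
\item[(b)] every measurement receives $n_B$ unknown edges;
\item[(c)] $\sigma$ is connected;
\item[(d)] for every $b\in\cB$, $n_C$ vertex-disjoint paths lead from the
end nodes of the edges assigned to $b$ to $\cC$;
\item[(e)] for every $c\in\cC$, $n_B$ vertex-disjoint paths lead from
$\cB$ to the start nodes of the edges assigned to $c$.
\end{enumerate}
A generically decoupled-identifiable network has at least one such
assignation. A network with exactly one such assignation is generically
decoupled-identifiable.
\end{thm}

\medskip
\begin{example}
Take the unknown edges $\alpha:1\to2$ and $\beta:3\to2$, the known edge
$2\to3$, $\cB=\{1,2\}$ and $\cC=\{3\}$. This is the graph of
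\cite[Fig.~2]{LH21} with the measurement moved. Order the variables as
$X_{11},X_{21},\Delta_\alpha,X_{12},X_{22},\Delta_\beta$, and the
equations as $(1,1),(2,1),(3,1),(1,2),(2,2),(3,2)$. Then $M$ is
{\small\setlength{\arraycolsep}{2pt}
\[
\left[\begin{array}{ccc|ccc}
\boxed{1}&0&0&0&0&0\\
-G_{21}&1&\boxed{-T'_{11}}&0&0&-T'_{31}\\
0&\boxed{-G_{32}}&0&0&0&0\\[2pt] \hline
0&0&0&\boxed{1}&0&0\\
0&0&0&-G_{21}&1&\boxed{-T'_{32}}\\
0&0&0&0&\boxed{-G_{32}}&0
\end{array}\right].
\]}%
The boxes form a matching. The boxed entries of $T'$ assign $\alpha$ to
excitation $1$ and $\beta$ to excitation $2$. In each block, the boxed
entry of $G$ is the path $2\to3$ from the end of the assigned edge to the
measurement. No other $\sigma_B$ is admissible, and indeed
$\det M=T'_{11}T'_{32}G_{32}^2\not\equiv0$.
\end{example}

\section{DISCUSSION}\label{sec:disc}

Four steps of the proof in \cite{LH21} are no longer needed.
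\begin{enumerate}
\item[(i)] \emph{Splitting signatures} \cite[Lemma~B.1]{LH21}. We only
ask which entries a term uses, so its sign is irrelevant.
\item[(ii)] \emph{Regrouping the determinant into a sum of products of
minors} \cite[proof of Lemma~4.2]{LH21}. Necessity uses a single term,
and sufficiency a block-diagonal matrix.
\item[(iii)] \emph{The generic rank theorem} \cite[Lemma~4.1]{LH21}. Our
paths are disjoint because a matching is injective. Neither Menger's
theorem nor a cancellation between intersecting paths is involved, and
cycles need no special care.
\item[(iv)] \emph{Squaring the determinant} to combine $\sigma_B$ with
$\sigma_C$. Conditions (a)--(e) constrain these two maps separately.
\end{enumerate}
One could shorten the first two steps by quoting the generalized Laplace
expansion. This would still produce minors of $T$, and the rank theorem
would still be needed to turn them into paths. Lemma~\ref{lem:match}
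replaces the expansion and this translation by one argument.

\medskip

The necessary condition also holds when the known transfer functions have
prescribed values, since one decoupled-identifiable pair $(G,G')$ already
gives $\det M\not\equiv0$. For the sufficient condition, their genericity
is used here just as in \cite{LH21}.

\medskip

Finally, \cite[Section~V]{LH21} asks whether its sufficient conditions
extend to local and global identifiability. For the condition of
Theorem~\ref{thm:main} the answer is positive, although these two notions
differ in general \cite{Hansson}.

\medskip
\begin{corol}\label{cor:global}
Assume \eqref{eq:square}, and suppose that exactly one assignation
satisfies (a)--(e). Then, for almost all values of the known edges, the
network is generically globally identifiable, and hence generically
locally identifiable.
\end{corol}
\medskip

The reason is that $\det M$ is then a function of $G$ times a function of
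$G'$. Such a factorization can also be read from the expansion in
\cite{LH21}. The corollary uses a standard fact on dimensions, and plays
no part in the proof of Theorem~\ref{thm:main}.

\section{CONCLUSION}

Our aim was to see directly why assignations and vertex-disjoint paths
govern decoupled identifiability when $|E^\Delta|=n_Bn_C$. Once the
unmeasured signals are kept as variables, they appear as the two parts of
one matching, and both conditions of Legat and Hendrickx follow.

\medskip

The argument produces $\sigma_B$ and $\sigma_C$ independently. It does
not settle whether $\sigma$ can be chosen bijective, a strengthening
suggested in \cite{LH21}.

\appendix

\subsection{Proof for Section \ref{sec:dec}}

\textbf{Proof of Proposition \ref{prop:M}:}
For a given $\Delta$, the first equation of \eqref{eq:lift} has the
unique solution $X=T\Delta T'B$, and the second then reads
\eqref{eq:dec}. So $(X,\Delta)\mapsto\Delta$ is a linear bijection from
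$\ker M$ onto the solutions of \eqref{eq:dec}. The generic statement
follows because $\det M$ is rational in the edge values.\done

\subsection{Proofs for Section \ref{sec:paths}}

\textbf{Proof of \eqref{eq:reach}:}
Near $G'=0$ we have $T'=\sum_{k\ge0}(G')^k$, so $T'_{ij}$ is the sum,
over the walks from $j$ to $i$, of the products of their edge values. If
there is no path, this sum is empty. Otherwise it is positive when all
edge values are small and positive.\done

\textbf{Proof of Lemma \ref{lem:match}:}
The variable $\Delta_\alpha$ occurs only in the equations $(\alpha^+,b)$,
with coefficient $-T'_{\alpha^-,b}$. Let $(\alpha^+,\sigma_B(\alpha))$ be
the one it is matched with. Then \eqref{eq:reach} gives condition (i) of
Definition~\ref{def:adm}.

Fix $b$. Each $X_{jb}$ is matched with an equation $(s(j),b)$, where
$s(j)=j$ or $j\to s(j)$ is an edge. The map $s:V\setminus\cC\to V$ is
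injective, so the set $H$ of nodes outside its image has $n_C$ elements.
The equations $(h,b)$ with $h\in H$ are those left for the variables
$\Delta_\alpha$. Hence $b$ receives exactly $n_C$ edges, and $H$ is the
set of their end nodes.

From each $h\in H$, follow $h,s(h),s^2(h),\dots$ for as long as $s$ is
defined. These sequences neither repeat a node nor meet. Indeed, if
$s^k(h)=s^l(h')$ with $h,h'\in H$ and $k\ge l$, injectivity gives
$s^{k-l}(h)=h'$. As $h'$ is outside the image of $s$, this forces $k=l$
and $h=h'$. Each sequence is therefore a path, and it must stop, which it
can do only in $\cC$. This proves condition (ii).\done

\textbf{Proof of Lemma \ref{lem:unique}:}
Let $\sigma_B$ be the admissible assignation. Erase each $\Delta_\alpha$
from all equations other than $(\alpha^+,\sigma_B(\alpha))$. By
Lemma~\ref{lem:match}, no matching uses an erased coefficient, so the
determinant is unchanged. For each $b$, the $n$ equations $(i,b)$ now
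involve only $n$ variables: the $X_{jb}$, and the $\Delta_\alpha$ with
$\sigma_B(\alpha)=b$. The matrix is thus block diagonal after reordering.
Taking the scalar factor out of each column $\Delta_\alpha$ gives
\begin{align}\label{eq:factor}
 \det M=\pm\prod_{\alpha\in E^\Delta}T'_{\alpha^-,\sigma_B(\alpha)}
 \ \prod_{b\in\cB}\det M_b(G).
\end{align}
Here $M_b(G)$ has the columns $(I-G)\evec_j$ for $j\notin\cC$ and
$\evec_{\alpha^+}$ for $\sigma_B(\alpha)=b$, where
$\evec_1,\dots,\evec_n$ is the standard basis. The factors from $T'$ are
$\not\equiv0$ by (i) and \eqref{eq:reach}.

It remains to find, for each $b$, one point where the polynomial
$\det M_b$ is nonzero. Take the $n_C$ paths given by (ii), whose last
nodes are exactly the measured nodes. Give the value $1$ to their edges
and $0$ to all other edges. A path $i_0\to\dots\to i_k$ then contributes
the columns
\[
 \evec_{i_0},\quad \evec_{i_0}-\evec_{i_1},\quad\dots,\quad
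 \evec_{i_{k-1}}-\evec_{i_k},
\]
whose span contains $\evec_{i_0},\dots,\evec_{i_k}$. A node $j$ on none
of the paths contributes $\evec_j$. The columns of $M_b$ thus span
$\mathbb{C}^n$.\done

\textbf{Proof of Theorem \ref{thm:main}:}
Form the reversed network by reversing all edges and exchanging $\cB$
with $\cC$. Transposing \eqref{eq:dec} shows that it is
decoupled-identifiable at $(G'^{\top},G^\top)$ exactly when the original
network is so at $(G,G')$.

Conditions (a), (d) and the paths to $\alpha^-$ in (c) say that
$\sigma_B$ is admissible. Conditions (b), (e) and the paths from
$\alpha^+$ in (c) say that $\sigma_C$ is admissible for the reversed
network. So the assignations of the theorem are all the pairs formed by
an admissible $\sigma_B$ and an admissible $\sigma_C$.

If the network is generically decoupled-identifiable, then
$\det M\not\equiv0$ by Proposition~\ref{prop:M}. A matching therefore
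exists, and Lemma~\ref{lem:match} provides $\sigma_B$. The reversed
network provides $\sigma_C$ in the same way.

If there is exactly one pair, then exactly one $\sigma_B$ is admissible.
Lemma~\ref{lem:unique} and Proposition~\ref{prop:M} then give generic
decoupled identifiability.\done

\subsection{Proof for Section \ref{sec:disc}}

We use the following consequence of Chevalley's theorem and the theorem
on fiber dimension \cite[Lectures~3 and~11]{Harris}. Under a regular map
$\Phi$ of complex varieties, images and preimages of constructible sets
are constructible. Moreover, $\dim\Phi(A)\le\dim A$ for every
constructible $A$, with equality if $\Phi$ is injective on $A$.

\medskip

\textbf{Proof of Corollary \ref{cor:global}:}
Exactly one $\sigma_B$ is admissible, so \eqref{eq:factor} gives
$\det M(G,G')=f(G)g(G')$ with $f,g\not\equiv0$. For almost all values of
the known edges, $\det(I-G)$, $f$ and $g$ remain nonzero functions of the
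$m=|E^\Delta|$ unknown ones. Fix such values. Let $D\subset\mathbb{C}^m$
be the set where $I-G$ is invertible, and let $Z\subset D$ be the zero
set of $f(G)g(G)$, so that $\dim Z<m$.

The map $\Phi(G)=C\,T(G)\,B$ is regular on $D$ and satisfies
\[
 \Phi(G)-\Phi(\tilde G)=C\,T(G)\,(G-\tilde G)\,T(\tilde G)\,B .
\]
For $G,\tilde G\in D\setminus Z$ we have $\det M(G,\tilde G)\ne0$.
Proposition~\ref{prop:M}, with $\Delta=G-\tilde G$, thus shows that
$\Phi$ is injective on $D\setminus Z$. Global identifiability can
therefore fail only on $Z$ or on
$N=(D\setminus Z)\cap\Phi^{-1}(\Phi(Z))$, and
\[
 \dim N=\dim\Phi(N)\le\dim\Phi(Z)\le\dim Z<m .
\]
Both exceptional sets have lower dimension.\done

\end{document}
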